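\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}

\begin{document}

\title{Conformal Compression Without Resets:\\ The Optimal Competitive Ratio Is\\ the Outage Budget Plus One}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online conformal compression, an encoder and a decoder share a predictor driven by past reconstructions, and at most $b$ symbols may be lost per episode. If the predictor is reset after each episode, sublinear policy regret is attainable against $K$ threshold policies. We determine what is attainable if the predictor keeps its memory. Sublinear regret becomes impossible for every code, already for $K=2$ and $b=1$. The loss is nevertheless limited by the outage budget. We construct a deterministic zero-delay code that meets the budget in every episode and whose rate is asymptotically at most $b+1$ times that of the best policy, for every predictor, alphabet, and $K$. The additive overhead is at most one bit per symbol, and is zero for sufficiently long episodes. The factor $b+1$ is optimal, even with shared randomness and sublinear lookahead. For fixed $K$, the optimal factor is $\min\{K,b+1\}$ for deterministic codes and $\Theta(\min\{\log K,b+1\})$ for randomized codes.
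\end{abstract}

\section{Introduction}

\subsection{Motivation}

A predictive compressor saves bits by remembering what it has seen. When compression is lossy, the decoder can remember only what it has received. Two policies that drop different symbols thus feed different histories to the same predictor, and their rates can differ for the rest of the transmission.

Naram, Durisi, Zecchin, and Simeone~\cite{naram} avoid this effect by erasing the predictor's memory after each episode of $n$ symbols. Their online conformal episodic agent (OCEA) keeps the distortion of every episode at most $D$ and has sublinear policy regret against $K$ thresholds. However, an episode may be a short frame, while the useful context may be a whole document. It is natural to renew the budget in each episode and leave the memory intact.

The reset is justified in~\cite{naram} by the impossibility of sublinear policy regret for general rewards with unbounded memory~\cite{arora}. This does not settle the case of code lengths: in lossless coding, a mixture has regret at most $\log K$ regardless of memory. We therefore ask: \emph{how close can one come to the best threshold if the predictor is never reset?}

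\subsection{Related Work}

\noindent\emph{Online conformal compression.} The schemes in~\cite{ganesan,zecchin} control long-term distortion by adapting a prediction set. Per-episode constraints and rate guarantees were added in~\cite{naram}, for predictors that are reset.

\noindent\emph{Universal lossy coding with limited delay.} Vanishing distortion redundancy on individual sequences is attainable against finite classes of reference codes~\cite{linder,weissman,gyorgy}. These schemes switch between references, which requires decoders whose state can be recovered or approximated cheaply. They do not cover decoders with arbitrary memory.

\noindent\emph{Combining online algorithms.} When a switch can cost as much as the whole past, standard combiners lose a factor $O(K)$, or $O(\log K)$ with randomization~\cite{azar}; see also~\cite{anand}. They apply here (Appendix~\ref{app:K}) and give the best earlier guarantees known to us. Both factors diverge with $K$. Our code instead builds on the specialist update of Freund et al.~\cite{freund}, on exponential weights~\cite{cbl}, and on threshold rounding, as used for covering problems~\cite{hochbaum} and for merging prediction sets~\cite{gasparin}.

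\noindent\emph{Online covering.} Covering constraints with $f$ variables admit competitive ratio $f$~\cite{ky}. For $f=2$, this was recently shown to be optimal for randomized algorithms~\cite{tang,lu}. Our converse uses a covering game that combines the random halving of candidate solutions, as in Doron-Arad and Naor~\cite{doron}, with the long code used in hardness proofs for vertex cover~\cite{khot}. These works involve no decoder. In our problem, the decoder does not know the histories, and hence the forecasts, of the policies being combined.

\subsection{Contributions}

Let $b=\lfloor Dn\rfloor$ be the outage budget.
\begin{itemize}
\item We give a deterministic zero-delay code with competitive ratio $b+1$, for any number of thresholds and any predictor (Theorem~\ref{thm:upper}). It also applies to arbitrary zero-delay reference codes (Corollary~\ref{cor:general}).
\item We prove that this ratio is optimal (Theorem~\ref{thm:lower}). More generally, for codes allowed $b'\ge b$ errors per episode, the optimal ratio is $(b'+1)/(b'+1-b)$.
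\item We determine the dependence on $K$, exactly for deterministic codes and up to a universal constant for randomized codes (Theorem~\ref{thm:K}).
\end{itemize}

\section{Problem Formulation}

\subsection{Setting}

An arbitrary sequence $X_{1:T}$ over a finite alphabet $\X$ is divided into $J$ episodes of length $n$. Fix $D\in(0,1)$ with $b=\lfloor Dn\rfloor\ge1$, and thresholds $a_1,\dots,a_K\in[0,1]$ with $K\ge2$. A \emph{predictor} maps each finite string of past reconstructions to a strictly positive distribution $\widehat p$ on $\X$. We write $\log$ for the binary logarithm and $[K]=\{1,\dots,K\}$.

Comparator $i\in[K]$ runs the predictor on its own reconstructions since round $1$. It uses the threshold $A=a_i$ while fewer than $b$ outages have occurred in the current episode, and $A=0$ afterwards.\footnote{In~\cite{naram}, an outage is charged only if the decoder then guesses wrongly. We charge every outage, since the decoder cannot tell the two cases apart. Section~\ref{sec:general} covers the other convention.} Its prediction set is $\{x:\widehat p(x)\ge A\}$. If $X_t$ belongs to this set, the comparator sends $Y_{i,t}=X_t$. Otherwise it sends the outage symbol $Y_{i,t}=*$. On receiving $*$, its decoder outputs the most likely symbol outside the set, with a fixed rule for ties and for an empty complement. Let $E_{i,t}=\mathbf 1\{Y_{i,t}=*\}$.

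Let $p_i(\cdot\mid y_{1:t-1})$ be the normalized restriction of $\widehat p$ to the prediction set after transcript $y_{1:t-1}$, or zero if the set is empty. As in~\cite{naram,zecchin}, the transcript is coded with
\begin{equation}
q_i(*\mid\cdot)=D,\qquad q_i(x\mid\cdot)=(1-D)p_i(x\mid\cdot).
\end{equation}
Its length is $L_i=-\sum_t\log q_i(Y_{i,t}\mid Y_{i,1:t-1})$, and we set $L^\star=\min_iL_i$.

\subsection{Design Criteria}

The learner need not be a threshold policy. A \emph{code} sends in round $t$ a message $Z_t$ from a finite set. The message is a function of $X_{1:t}$ and of shared randomness $\omega$ independent of the source. The output $\widehat X_t$ is a function of $(Z_{1:t},\omega)$, and the length is
\begin{equation}
L=-\sum_{t=1}^T\log Q_t(Z_t\mid Z_{1:t-1},\omega)
\end{equation}
for some sub-probability distributions $Q_t$. Prefix-free codes are a special case. A code is \emph{deterministic} if it ignores $\omega$. It is \emph{$b'$-feasible} if, for every source and every $\omega$, each episode has at most $b'$ rounds with $\widehat X_t\ne X_t$. In the converse we also allow \emph{lookahead} $\lambda$, meaning that $Z_t$ may depend on $X_{1:t+\lambda}$.

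A ratio $c\ge0$ is \emph{achievable with overhead $C$} if, for every alphabet, predictor, and choice of $K$ thresholds, there are feasible codes, one for each horizon, with
\begin{equation}\label{eq:goal}
\max_{X_{1:T}}\bigl(\E L-cL^\star\bigr)\le CT+o(T).
\end{equation}
Sublinear policy regret is the case $c=1$, $C=0$. Let $c_{\rm det}(K)$ and $c_{\rm rnd}(K)$ be the infima of the ratios achievable with overhead $1$ by deterministic and by randomized $b$-feasible codes.

\subsection{Examples}

\paragraph*{1) No outages} If $b$ were zero, all comparators would share the history $X_{1:t-1}$. The decoder could evaluate their mixture, giving $L\le L^\star+\log K$.

\paragraph*{2) One outage} Suppose that each episode carries one symbol from each of two long random strings, followed by padding. One comparator keeps the first string and another keeps the second. Later, the source fills both positions with just one of the strings. The comparator that kept this string now predicts it perfectly, whereas a code that kept the other must pay for both.

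\section{Compression With Distortion and Rate Guarantees}

Fix an integer $b'$ with $b\le b'<n$, and let
\begin{equation}
\tau=\frac{b}{b'+1},\qquad \rho=\frac1{1-\tau}=\frac{b'+1}{b'+1-b}.
\end{equation}
For $b'=b$ we have $\rho=b+1$. The \emph{vote-and-mix} code maintains two sets of weights. The encoder, which can simulate all comparators, weights them to decide which symbols to drop. Both terminals weight the comparators' possible transcripts to code the remaining symbols.

\emph{Voting.} During episode $j$, the encoder holds a distribution $\pi_j$ on $[K]$. In round $t$ it computes
\begin{equation}\label{eq:vote}
\bar E_t=\sum_i\pi_j(i)E_{i,t},\qquad F_t=\mathbf 1\{\bar E_t>\tau\}.
\end{equation}
It sends the flag $F_t$, followed by $X_t$ if $F_t=0$. If $F_t=1$, the decoder outputs a fixed symbol.

Let $\beta_0$ and $\beta_1$ be the Bernoulli distributions with means $D$ and $\max\{D,\tau\}$, and let $\mu=\mathrm{KL}(\beta_1\|\beta_0)$, in bits. A pattern of $n$ flags with $k\le b'$ ones is given probability $2^{-\rho\mu k}/S$, where
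\begin{equation}
S=\sum_{k=0}^{b'}\binom nk2^{-\rho\mu k}.
\end{equation}
The flags are coded sequentially with the conditional probabilities of this distribution.

\emph{Mixing.} A \emph{hypothesis} before round $t$ is a pair $h=(i,y_{1:t-1})$ of a comparator and a transcript. Initially $w_0(i)=1/K$, and hypotheses of zero weight are discarded. Define
\begin{equation}
V_k(z)=\Pr[\mathrm{Bin}(n-k,D)\le b-z],\qquad\kappa=V_0(0).
\end{equation}
Suppose that $t$ is the $k$th round of its episode and that $h$ has $z$ outages so far in this episode. For $\xi\in\{0,1\}$ and $x\in\X$, set
\begin{align}
s_t(\xi\mid h)&=\beta_{F_t}(\xi)\,V_k(z+\xi)/V_{k-1}(z),\label{eq:s}\\
u_t(h,*)&=w_{t-1}(h)\,s_t(1\mid h),\\
u_t(h,x)&=w_{t-1}(h)\,s_t(0\mid h)\,p_i(x\mid y_{1:t-1}).
\end{align}
If $F_t=1$, put $w_t=u_t$. If $F_t=0$, form
\begin{equation}
P_t(x)=\frac{\sum_hu_t(h,x)}{\sum_h\sum_{x'\in\X}u_t(h,x')},
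\end{equation}
code $X_t$ with the smoothed length
\begin{equation}\label{eq:ell}
\ell_t=-\log\frac{TP_t(X_t)+1/|\X|}{T+1},
\end{equation}
and put $w_t(h,*)=u_t(h,*)$ and
\begin{equation}\label{eq:update}
w_t(h,x)=u_t(h,x)\,\mathbf 1\{x=X_t\}/P_t(X_t).
\end{equation}
A hypothesis that declares an outage thus abstains, like a sleeping specialist~\cite{freund}. These steps use only transmitted data.

\emph{Updating the vote.} After episode $j$, the encoder charges comparator $i$
\begin{equation}\label{eq:charge}
g_j(i)=\sum_{t:\,F_t=E_{i,t}=0}\ell_t+\sum_{t:\,F_t=1}\log\frac{\beta_1(E_{i,t})}{\beta_0(E_{i,t})},
\end{equation}
with sums over that episode. The first sum is what the \emph{learner} paid for symbols that comparator $i$ also sent. The second accounts for the flags. The votes are
\begin{equation}
\pi_j(i)\propto\exp\Bigl(-\frac1B\sqrt{\frac{8\ln K}{J}}\sum_{j'<j}g_{j'}(i)\Bigr),
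\end{equation}
where $B=n\log(\rho|\X|(T+1))$. The decoder never needs $\pi_j$.

\begin{theorem}\label{thm:upper}
The vote-and-mix code is $b'$-feasible. For every predictor and source sequence,
\begin{equation}\label{eq:upper}
L\le\rho L^\star+J\Delta+\rho\Bigl(\log(eK)+B\sqrt{\tfrac J2\ln K}\Bigr),
\end{equation}
where $\Delta=\log(\kappa^\rho S)\le n$. Moreover, $\Delta\le0$ if $b'=b$ and
\begin{equation}\label{eq:long}
(b+1)D^{b-1}\le1/10.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The last term in~\eqref{eq:upper} is $O(\sqrt T\log T)$, so $\rho$ is achievable with overhead $1$. For every fixed $D$, condition~\eqref{eq:long} holds for all large $n$, and then $L\le(b+1)L^\star+o(T)$.

\section{Optimality}

The next result shows that neither randomization nor delay improves the ratio $\rho$.

\begin{theorem}\label{thm:lower}
Let $d=\lfloor\log K\rfloor$, and let $\phi\in(0,1)$ solve
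\begin{equation}\label{eq:phi}
d\phi^2=12(b'+1)(1-\phi).
\end{equation}
For every $0\le c<\rho(1-\phi)$ and every $C$, there are an alphabet, a predictor, $K$ thresholds, and $\gamma>0$ with the following property. For infinitely many $T$, every randomized $b'$-feasible code with lookahead at most $\gamma T$ satisfies $\E L\ge cL^\star+CT$ on some source sequence.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Since $\phi\le\sqrt{12(b'+1)/d}$, the smallest ratio achievable for all $K$ is exactly $\rho$. The formula has the form of the Sleator--Tarjan bound for paging with a larger cache~\cite{sleator}. For a fixed number of thresholds, we have the following result.

\begin{theorem}\label{thm:K}
For all $K\ge2$ and $b\ge1$,
\begin{equation}
c_{\rm det}(K)=\min\{K,b+1\}.
\end{equation}
Furthermore, $\lim_{K\to\infty}c_{\rm rnd}(K)=b+1$, and
\begin{align}
c_{\rm rnd}(K)&\le\min\{b+1,\;4(1+\ln K)\},\\
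c_{\rm rnd}(K)&\ge\max\Bigl\{\frac32,\;\min\Bigl\{\frac{b+1}2,\frac{\lfloor\log K\rfloor}{48}\Bigr\}\Bigr\}.
\end{align}
The lower bounds hold for every overhead. Under~\eqref{eq:long}, the upper bounds hold with overhead zero.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:K}.
\end{IEEEproof}

In particular, two thresholds and one outage per episode suffice to force linear policy regret on every code.

\section{Applications}

\subsection{Arbitrary Zero-Delay Reference Codes}\label{sec:general}

The construction does not depend on the threshold structure. Let $h_2$ denote the binary entropy function.

\begin{corollary}\label{cor:general}
Let $D\le1/2$, and replace the comparators by any $K$ deterministic $b$-feasible codes, with unrestricted memory. There is a deterministic $b'$-feasible code satisfying~\eqref{eq:upper} with $L^\star+Th_2(D)$ in place of $L^\star$.
\end{corollary}
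\begin{IEEEproof}
Let $E_{i,t}$ indicate an error of reference $i$. A hypothesis now lists an index, messages, and error flags. Its extension by message $\zeta$ and flag $\xi$ has weight $w_{t-1}(h)s_t(\xi\mid h)Q^{(i)}_t(\zeta\mid h)$, where $Q^{(i)}_t$ is the reference's coding distribution. Treat the extension as $(h,*)$ if $\xi=1$. Otherwise treat it as $(h,x)$, where $x$ is the symbol that the reference decodes. Appendix~\ref{app:upper} then applies with $L_i-\sum_t\log\beta_0(E_{i,t})$ in place of $L_i$. The added term is at most $Th_2(D)$, because there are at most $DT$ errors.
\end{IEEEproof}

Since hypotheses contain the error flags, the proof also permits references that depend on their own past errors. This includes the budget convention of~\cite{naram}.

\subsection{Choosing the Episode Length and Budget}

Take $D=1/4$, as in the experiment of~\cite{naram}. For $n=4$, the optimal ratio is $2$. Here $\kappa=189/256$ and $S=4$, so the overhead is below $0.29$ bits per symbol. For every $n\ge16$, condition~\eqref{eq:long} holds, and the optimal ratio is $\lfloor n/4\rfloor+1$ with no overhead. Longer episodes thus make the comparators harder to match. A larger budget removes this growth: $b'=2b$ gives $\rho=(2b+1)/(b+1)<2$.

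\section{Conclusion}

Without predictor resets, the best conformal threshold can be matched only up to a multiplicative factor, and the optimal factor is the per-episode outage budget plus one. The result is information-theoretic: the code sums over exponentially many transcripts, and the converses use large alphabets and specially designed predictors. It remains open whether the mixture can be approximated efficiently for practical predictors, and whether the overhead is necessary when~\eqref{eq:long} fails.

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\emph{Feasibility.} Every comparator has at most $b$ outages in an episode, and $\pi_j$ is fixed during it. Hence $\sum_t\bar E_t\le b$ over the episode. If $b'+1$ flags were equal to one, this sum would exceed $(b'+1)\tau=b$.

\emph{The total weight is at most one.} We have
\[
V_{k-1}(z)=(1-D)V_k(z)+DV_k(z+1)
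\]
and $V_k(z+1)\le V_k(z)$. Since $\beta_1(1)\ge\beta_0(1)=D$, it follows that $s_t(0\mid h)+s_t(1\mid h)\le1$. Thus $\sum u_t\le\sum w_{t-1}$. The update~\eqref{eq:update} preserves the total weight, so $\sum w_t\le1$.

Note that $V_k(z)>0$ exactly when $z\le b$, so~\eqref{eq:s} is defined for every retained hypothesis. By induction, each true hypothesis $(i,Y_{i,1:t})$ has positive weight. If $F_t=0$, some comparator sends $X_t$, so $P_t(X_t)>0$ and~\eqref{eq:update} is defined.

\emph{Each comparator's length bounds its charges.} Along a true transcript, the factors $V$ in~\eqref{eq:s} telescope to $1/\kappa$ in each episode. Also,
\[
2^{-L_i}=\prod_t\beta_0(E_{i,t})\prod_{t:\,E_{i,t}=0}p_i(X_t\mid Y_{i,1:t-1}).
\]
The weight $w_T(i,Y_{i,1:T})$ therefore equals
\[
\frac{2^{-L_i}}{K\kappa^J}\prod_{t:\,F_t=1}\frac{\beta_1(E_{i,t})}{\beta_0(E_{i,t})}\prod_{t:\,F_t=E_{i,t}=0}\frac1{P_t(X_t)},
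\]
and it is at most one. By~\eqref{eq:ell}, $\ell_t\le-\log P_t(X_t)+(\log e)/T$. Taking logarithms gives, for every $i$,
\begin{equation}\label{eq:A1}
\sum_jg_j(i)\le L_i+\log(eK)+J\log\kappa.
\end{equation}

\emph{The average charge bounds the learner's length.} Let $\bar g_j=\sum_i\pi_j(i)g_j(i)$. A round with $F_t=0$ contributes $(1-\bar E_t)\ell_t\ge\ell_t/\rho$ to $\bar g_j$. A round with $F_t=1$ contributes
\[
\bar E_t\log\frac{\beta_1(1)}{D}+(1-\bar E_t)\log\frac{\beta_1(0)}{1-D}.
\]
If $\tau\le D$, this is $0=\mu$. Otherwise it increases with $\bar E_t$ and equals $\mu$ at $\bar E_t=\tau$, so it is at least $\mu$. An episode with $k$ dropped symbols therefore has length
\begin{equation}\label{eq:A2}
\sum_{t:\,F_t=0}\ell_t+\rho\mu k+\log S\le\rho\bar g_j+\log S.
\end{equation}

\emph{Combining the bounds.} Since $D\ge1/n$, each round contributes to~\eqref{eq:charge} an amount in $[-\log\rho,\log(|\X|(T+1))]$. All charges thus lie in one interval of length $B$. The exponential-weights bound~\cite[Thm.~2.2]{cbl}, which holds for every such sequence of losses, states that
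\begin{equation}\label{eq:A3}
\sum_j\bar g_j\le\min_i\sum_jg_j(i)+B\sqrt{\tfrac J2\ln K}.
\end{equation}
Inequalities~\eqref{eq:A1}--\eqref{eq:A3} prove~\eqref{eq:upper}. Since $\kappa\le1$ and $S\le2^n$, we have $\Delta\le n$.

\emph{Removing the overhead.} Assume $b'=b$ and~\eqref{eq:long}. Then $\tau^b\ge1/e$, so~\eqref{eq:long} forces $D<\tau$. Consequently,
\[
2^{-\rho\mu}=\Bigl(\frac D\tau\Bigr)^b\frac{1-D}{1-\tau}\le e(b+1)D^b\le\frac{eD}{10}.
\]
Hence $\ln S\le n2^{-\rho\mu}\le e(b+1)/10$. Doerr~\cite{doerr} proved that $\Pr[\mathrm{Bin}(n,D)>nD]\ge1/4$ whenever $0.29/n\le D<1$. Thus $\kappa\le3/4$, and $\Delta\le0$ follows from $e/10<\ln(4/3)$.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We first analyze a covering game, and then realize it with a source and a single predictor. Put $f=b'+1\le n$.

\subsection{A Covering Game}

Let $\Sigma=\{0,1\}^d$, and let $\V$ be the set of functions $v:\Sigma\to\mathbb Z_f$, called \emph{cells}. Draw $\sigma$ uniformly from $\Sigma$. Let $\Sigma_r$ consist of the strings that agree with $\sigma$ in the first $r$ bits. A \emph{level-$r$ query} is a tuple of cells $(v_0,\dots,v_{f-1})$ such that $v_k=v_0+k$ on $\Sigma_r$ for every $k$.

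\begin{lemma}\label{lem:game}
Let $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_d\subseteq\V$. Suppose that, for each $r\ge1$, the set $W_r$ meets every level-$r$ query and is a function of $\sigma_{1:r}$ and of a common random variable independent of $\sigma$. Then $\E|W_d|\ge(1-\phi)|\V|$.
\end{lemma}
\begin{IEEEproof}
Equip $\V$ with the uniform measure and the corresponding $L^2$ norm. Let $\chi_r$ be the indicator of $\V\setminus W_r$, let $\bar\chi_r$ be its mean over $\V$, and put $\psi=\E\bar\chi_d$.

For $A\subseteq\Sigma$, let $\Pi_A$ be the orthogonal projection onto the mean-zero functions of $v|_A$. If $A$ and $A'$ are disjoint, the ranges of $\Pi_A$ and $\Pi_{A'}$ are orthogonal subspaces of the range of $\Pi_{A\cup A'}$. Hence
\[
\|\Pi_A\chi\|^2+\|\Pi_{A'}\chi\|^2\le\|\Pi_{A\cup A'}\chi\|^2.
\]
Set $\alpha_r=\E\|\Pi_{\Sigma_r}\chi_r\|^2$, so that $\alpha_0=0$. Given $\chi_{r-1}$ and $\Sigma_{r-1}$, the set $\Sigma_r$ is equally likely to be either half of $\Sigma_{r-1}$. Therefore $\E\|\Pi_{\Sigma_r}\chi_{r-1}\|^2\le\alpha_{r-1}/2$. Moreover, $\|\chi_r-\chi_{r-1}\|^2=\bar\chi_{r-1}-\bar\chi_r$. Using $\|x+y\|^2\le\frac32\|x\|^2+3\|y\|^2$, we obtain
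\[
\alpha_r\le\tfrac34\alpha_{r-1}+3\,\E[\bar\chi_{r-1}-\bar\chi_r].
\]
Summing over $r$ gives $\sum_{r=1}^d\alpha_r\le12(1-\psi)$.

For each $u:\Sigma_r\to\mathbb Z_f$, there is a $k$ such that all extensions of $u+k$ belong to $W_r$, since otherwise $W_r$ would miss a query. Thus the conditional mean of $\chi_r$ given $v|_{\Sigma_r}$ vanishes on a set of measure at least $1/f$. On this set $\Pi_{\Sigma_r}\chi_r=-\bar\chi_r$. It follows that $\alpha_r\ge\E\bar\chi_r^2/f\ge\psi^2/f$. Hence $d\psi^2\le12f(1-\psi)$, which gives $\psi\le\phi$.
\end{IEEEproof}

\subsection{Recovered Symbols Cost Bits}

Let $Z=Z_{1:T}$, and let $\Gamma\in\{0,1\}^T$ be the code's error pattern.

\begin{lemma}\label{lem:bits}
Let $U$ be a vector of independent uniform symbols from $[m]$, independent of $(\omega,\sigma)$. Suppose that a set $R$ of coordinates and the values $U_R$ are determined by $(Z,\Gamma,\omega,\sigma)$. Then $\E L\ge\E|R|\log m-T$.
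\end{lemma}
\begin{IEEEproof}
Given $(Z,\Gamma,\omega,\sigma)$, only the coordinates outside $R$ are uncertain. Therefore
\[
\E|R|\log m\le I(U;Z,\Gamma\mid\omega,\sigma)\le H(Z\mid\omega)+T.
\]
Gibbs' inequality gives $H(Z\mid\omega)\le\E L$.
\end{IEEEproof}

\subsection{Programming the Comparators}\label{app:program}

Take $m>K$ and $\X=\{0,1,\dots,m\}$. Put
\[
\varepsilon=\frac1{2K(m+1)},\qquad a_i=2i\varepsilon.
\]
The \emph{point forecast} of $x$ assigns $\varepsilon$ to each other symbol and the remaining mass, at least $1/2$, to $x$. Under every $a_i$, its prediction set is $\{x\}$. The \emph{uniform forecast} has prediction set $\X$. An episode of zeros is called \emph{blank}.

The source starts with the episode $(m,0,\dots,0)$, then $N$ blank episodes, and then $(m,0,\dots,0)$ again. In round $1$, the predictor assigns $(2l-1)\varepsilon$ to each $l\in[K]$, assigns $\varepsilon/2$ to each $l>K$, and gives the remaining mass, at least $1/2$, to $0$. Comparator $i$ has an outage and reconstructs the symbol $i$. For the rest of this preamble, the predictor forecasts $0$. The second symbol $m$ causes an outage and a nonzero reconstruction. The predictor can thus read both $i$ and $N$ from its input, and its later forecasts may depend on them.

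Suppose that, after the preamble, comparator $i$ receives the uniform forecast $M$ times and point forecasts otherwise, of which at most $b$ per episode are wrong. Every wrong forecast then occurs before the budget is exhausted, and costs $\log(1/D)$. A correct one costs at most $\log(2/(1-D))$, also under threshold $0$. Hence
\begin{equation}\label{eq:complen}
L_i\le M\log(m+1)+c_0T,\quad c_0=\log\frac2{D(1-D)}.
\end{equation}

\subsection{The Source}

Additional thresholds can only decrease $L^\star$, so assume $K=2^d$ and identify $[K]$ with $\Sigma$. Independently of $\sigma$, draw independent uniform symbols $U_{\nu,v}\in[m]$ for $\nu\in[N]$ and $v\in\V$. After the preamble, the source runs through levels $r=1,\dots,d$. For each level-$r$ query and each $\nu\in[N]$, in lexicographic order, it emits the episode
\[
(U_{\nu,v_0},\dots,U_{\nu,v_{f-1}},0,\dots,0).
\]
Each level is followed by $N$ blank episodes. Thus $T=n(2+GN)$, where $G$ depends only on $d$ and $f$. With $\gamma=1/(G+2)$, we have $\gamma T\le nN$.

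After reading the index $i$, the predictor assumes that $\sigma=i$. It calls a cell \emph{kept} if $v(i)\in\{0,\dots,f-b-1\}$. For a kept cell, it issues the uniform forecast at the first occurrence of $U_{\nu,v}$, and the point forecast of that reconstruction at later occurrences. Everywhere else it forecasts $0$. On histories not covered by this description, it is uniform.

Consider comparator $i=\sigma$. Since $\sigma\in\Sigma_r$, every query contains exactly $b$ cells that are not kept. A fraction $1/\rho$ of all cells are kept. By~\eqref{eq:complen},
\begin{equation}\label{eq:B1}
L^\star\le\frac{N|\V|}\rho\log(m+1)+c_0T.
\end{equation}

Now fix a $b'$-feasible code. Let $W_r^\nu$ be the set of cells $v$ for which some occurrence of $U_{\nu,v}$ in levels $1,\dots,r$ is reconstructed correctly. An episode has at most $f-1$ errors, so $W^\nu_r$ meets every level-$r$ query. The blank episodes absorb the lookahead, so $W_r^\nu$ is a function of $(\sigma_{1:r},U,\omega)$. Apply Lemma~\ref{lem:game} for each $\nu$, and then Lemma~\ref{lem:bits} with $R=\{(\nu,v):v\in W_d^\nu\}$. Together with~\eqref{eq:B1}, this yields
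\begin{multline}\label{eq:B2}
\E[L-cL^\star]\ge N|\V|\Bigl((1-\phi)\log m-\frac c\rho\log(m+1)\Bigr)\\-(1+cc_0)T.
\end{multline}
The factor multiplying $N|\V|$ tends to infinity with $m$, and $N\ge\gamma T/n$. For a sufficiently large $m$, independent of $N$, the right-hand side is at least $CT$. Some realization of $(U,\sigma)$ gives the required source.

\section{Proof of Theorem~\ref{thm:K}}\label{app:K}

\emph{Upper bounds.} Theorem~\ref{thm:upper} gives $b+1$. The other two bounds adapt standard combiners~\cite{azar}. Replace $q_i$ by $(Tq_i+1/(|\X|+1))/(T+1)$, which adds at most $\log e$ to $L_i$. Group the episodes into frames of $\lceil\sqrt J\rceil$ episodes. One frame of a transcript then costs at most $\Lambda=O(\sqrt T\log T)$.

At the start of each frame, the encoder names a comparator, sends the unsent part of its past transcript, and follows it during the frame. This code is $b$-feasible, and the names cost $O(\sqrt T)$ bits in total. If the encoder always names a comparator of least current length, it spends at most $L^\star+\log e+\Lambda$ on each transcript. This gives ratio $K$ with overhead zero.

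For the randomized bound, let $p\ge0$ be the least integer such that some current length is at most $2^p$. Name the first comparator, in a fixed uniformly random order, whose current length is at most $2^p$. While $p$ is unchanged, the eligible set shrinks in a way determined by the source. Rank its members by their departure times, latest first. The $k$th can be named only if it precedes the first $k-1$ in the random order, which has probability $1/k$. Thus at most $1+\ln K$ comparators are named in expectation for each $p$, at a cost of at most $2^p+\Lambda$ each. There are $O(\log T)$ values of $p$, and $\sum_p2^p\le4L^\star+O(1)$. This gives ratio $4(1+\ln K)$ with overhead zero.

\emph{Deterministic lower bound.} It suffices to treat $K\le b+1$. Use Appendix~\ref{app:program} with a prime $m>4^K$, and identify $[m]$ with $\mathbb F_m$. For each $N$, there is a linear map $\Phi:\mathbb F_m^N\to\mathbb F_m^{2KN}$ whose input is determined by any $2N$ output coordinates. Indeed, for a uniformly random linear map, the probability that some nonzero input has at least $2N$ zero output coordinates is at most $m^N2^{2KN}m^{-2N}<1$. Since $\Phi$ has rank $N$, we may order the coordinates so that the first $N$ determine the input.

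Draw independent uniform vectors $U_1,\dots,U_K\in\mathbb F_m^N$, and declare all indices active. After the preamble there are $K$ phases of $2KN$ episodes. In episode $\nu$ of a phase, position $k\in[b+1]$ carries $\Phi(U_k)_\nu$ if $k$ is an active index. Otherwise it carries $\Phi(U_{k_0})_\nu$, where $k_0$ is the least active index. The remaining positions carry the padding symbol $0$.

A feasible code reconstructs one of the first $b+1$ positions correctly in each episode. In each phase, it therefore reconstructs at least $2N$ distinct coordinates of $\Phi(U_k)$ for some active $k$. Deactivate the least such $k$ at the end of the phase. Since the code is deterministic and causal, this defines the source as a function of $U$. The order of deactivation is determined by $\Gamma$, so $(Z,\Gamma)$ determines all of $U$. Lemma~\ref{lem:bits}, with constant $\sigma$, gives $\E L\ge KN\log m-T$.

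After reading index $i$, the predictor issues uniform forecasts at position $i$ of the first $N$ episodes of phase $1$. It then knows $U_i$, and forecasts $\Phi(U_i)_\nu$ at position $i$ from then on. Elsewhere it forecasts $0$. For the index deactivated last,~\eqref{eq:complen} holds with $M=N$. Since $T/N$ is bounded independently of $m$, the argument following~\eqref{eq:B2} rules out every $c<K$ for every overhead.

\emph{Randomized lower bounds.} Use the same construction with $K=2$, but let a fair coin $\sigma$ choose the index deactivated after phase $1$. Phase $1$ determines some $U_I$, with $I$ independent of the coin. Phase $2$ determines the surviving vector, whose index differs from $I$ with probability $1/2$. Lemma~\ref{lem:bits} applies with $\E|R|\ge3N/2$, while the survivor still has $M=N$. Hence $c_{\rm rnd}(K)\ge3/2$ for all $K\ge2$.

Finally, Theorem~\ref{thm:lower} gives $c_{\rm rnd}(K)\ge(b+1)(1-\phi)$, which tends to $b+1$ as $K\to\infty$. If $\phi\le1/2$, this bound is at least $(b+1)/2$. Otherwise, by~\eqref{eq:phi}, it equals $d\phi^2/12\ge d/48$.

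\section*{AI Statement}

The results and text of this paper were produced by Claude (Anthropic).

\end{document}
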